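# Nearly Optimal Distributed Auctions on Every Fixed Network of Known Topology

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Distributed auctions assign $n$ tasks to $n$ agents by reaching an almost equilibrium, in which every agent holds a task within $\epsilon$ of its best choice at the current prices. Their running time is usually bounded through the network diameter, which ignores link capacities. In this paper, we determine how the problem itself depends on the network. We assume a fixed connected topology known to the agents and links that carry $B$ bits per round, and we do not charge for local computation. Let $\tau$ be the number of rounds needed to ship $n$ bits between the worst pair of agents. For benefits in $[0,1]$ and fixed $0<\epsilon<1/4$, we give a randomized auction that reaches an almost equilibrium in $O(\tau\log^6 n)$ rounds. We also prove that every algorithm needs $\Omega(\tau)$ rounds on that same network, even if each agent only has to learn its own task. For polynomially bounded integer benefits, a second auction finds an exactly optimal assignment in $\tilde O(\Delta\sqrt n+n/B)$ expected rounds, where $\Delta$ is the diameter. With logarithmic-size messages, this is optimal up to polylogarithmic factors on all bounded-degree networks of diameter $O(\sqrt n)$, including square grids.**

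## I. INTRODUCTION

In the distributed assignment problem, each of $n$ agents knows its own benefit for each of $n$ tasks, and the agents must find a one-to-one matching of large total benefit by talking to their neighbors. In this paper, we ask how many communication rounds this takes on a given network, when all possible algorithms are allowed.

The Hungarian method [2] and the auction algorithm [3], [4] assume a central processor or a shared memory. Zavlanos, Spesivtsev and Pappas [1] removed this assumption by spreading prices through nearest neighbor updates. For benefits in $[0,1]$, they bound the time to an almost equilibrium by $O(\Delta n^2/\epsilon)$ iterations, in each of which neighbors exchange a whole price vector. Their experiments show that topology strongly affects the running time. Consensus-based auctions [5] and distributed simplex and Hungarian methods [6], [7] followed. These results concern particular algorithms, and leave open how much of the effect of topology is unavoidable.

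Much is also known when the network is abstracted away. Auctions and sampling methods approximate the total benefit in few steps [8]–[11]. Their guarantees allow a fraction of the agents to be far from their best choice, and so do not give an almost equilibrium. For exact solutions with polynomially bounded integer benefits, cutting plane methods exchange $\tilde O(n)$ bits in $\tilde O(n)$ consecutive steps [12], [13]. Interior point methods need $\tilde O(\sqrt n)$ steps but $\tilde O(n^{3/2})$ bits [14]. Bounds that are tight on each individual network are known for other problems, such as set disjointness and minimum spanning trees [15], [16].

Our main result, Theorem 4.3, is a bound of this kind for the equilibrium problem of [1]. For fixed accuracy and a fixed known topology, its complexity equals the time $\tau$ needed to ship $n$ bits between the worst pair of agents, up to polylogarithmic factors. The upper bound uses an auction in which every agent bids only polylogarithmically many times, and yet all agents end within $\epsilon$ of their best choice. We then show that, for polynomially bounded integer benefits, the exact optimum is no harder on bounded-degree networks of diameter $O(\sqrt n)$ with short messages. On a square grid it takes $\tilde\Theta(n)$ rounds, whereas relaying the protocol of [12] takes $\tilde O(n^{3/2})$. We do not determine the complexity of the exact problem on all networks.

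Section II formulates the problem. Section III presents the two auctions and counts their bids. Section IV implements them on a network and proves the lower bounds.

## II. PROBLEM FORMULATION

Consider $n\ge2$ agents at the vertices of a fixed, connected, undirected graph $\mathcal G$ of diameter $\Delta$. In each synchronous round, each link carries $B\ge1$ bits in each direction. The agents know $\mathcal G$, and local computation is free. There are $n$ tasks, and only agent $i$ initially knows the benefits $\beta_{i1},\dots,\beta_{in}\ge0$. We call a pair $(i,j)$ an *entry* of row $i$. An *assignment* is a bijection $\alpha$ from agents to tasks.

*Definition 2.1 (Almost Equilibrium [1], [3]):* An assignment $\alpha$ and prices $p$ form an $\epsilon$-*equilibrium* if, for every agent $i$,
$$\beta_{i\alpha(i)}-p_{\alpha(i)}\ \ge\ \max_j\{\beta_{ij}-p_j\}-\epsilon. \tag{1}$$

Summing (1) shows that no group of $k$ agents can raise its total benefit by more than $k\epsilon$ by trading tasks among its members. In particular, $\alpha$ is within $n\epsilon$ of optimal. By linear programming duality, an optimal assignment satisfies (1) with $\epsilon=0$ for suitable prices.

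*Definition 2.2 (Transit Time):* The $T$-round *time-expanded network* has nodes $(v,t)$ for agents $v$ and $0\le t\le T$. It has arcs $(v,t-1)\to(v,t)$ of infinite capacity, and arcs $(u,t-1)\to(v,t)$ of capacity $B$ whenever $u$ and $v$ are neighbors. The *transit time* $\tau(k)$ is the least $T$ such that, for all agents $a\ne b$, there is a flow of value $k$ from $(a,0)$ to $(b,T)$.

Shipments can be sent one after another, so $\tau(k+k')\le\tau(k)+\tau(k')$. If $d_{\min}$ is the minimum degree and $k\ge1$, then
$$\max\{\Delta,\ k/(Bd_{\min})\}\ \le\ \tau(k)\ \le\ \Delta+k/B. \tag{2}$$

*Problem 1 (Round Complexity of Distributed Assignment):* Given $\mathcal G$ and $B$, determine the number of rounds needed, for worst-case benefits, until every agent knows its task in an $\epsilon$-equilibrium, or in an optimal assignment.

Our algorithms use private randomness and give every agent the whole assignment. Our lower bounds allow shared randomness and failure probability $1/3$. The notation $\tilde O$ hides powers of $\log(n/\epsilon)$, or of $\log(nW)$ when the benefits are integers in $[0,W]$. All implied constants are independent of $\mathcal G$ and $B$.

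## III. DISTRIBUTED AUCTION ALGORITHMS

A *bid* names an entry and reports its value. In this section, an auction proceeds in steps, and the bids of a step reach all agents. Every agent then computes the same prices from them, using a fixed rule for ties. Section IV accounts for the cost of delivery.

### A. Reaching an Almost Equilibrium

Let $f$ be a nonnegative integer matrix and $H$ a set of entries. The maximum weight of a matching in $H$ equals
$$\min\Big\{\sum_i u_i+\sum_j p_j\ :\ u,p\ge0,\ \ u_i+p_j\ge f_{ij}\text{ for }(i,j)\in H\Big\}. \tag{3}$$
We say that $(u,p)$ *violates* an entry $(i,j)$ if $u_i+p_j<f_{ij}$.

*Lemma 3.1:* Program (3) has a unique optimal solution $y(H)=(u,p)$ in which $u$ is componentwise least. Each row contains at most two entries $e\in H$ that are violated by $y(H\setminus\{e\})$.

*Proof:* Fix a maximum weight matching $\mathcal M$ in $H$. A feasible solution is optimal exactly when it is tight on $\mathcal M$ and vanishes on unmatched agents and tasks. Thus $u$ determines $p$. After eliminating $p$, the constraints are upper bounds on individual variables $u_i$, together with the following lower bounds:

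- $u_i\ge0$;
- $u_i\ge f_{ij}$, if $(i,j)\in H$ and $j$ is unmatched;
- $u_i\ge u_{i'}+f_{ij}-f_{i'j}$, if $(i,j)\in H$ and $(i',j)\in\mathcal M$.

This system is feasible, so it has a least solution, given by longest paths from a root. In a longest path tree, agent $i$ has one parent constraint, which is either $u_i\ge0$ or comes from an entry in row $i$.

Delete an entry $e$ that is neither in $\mathcal M$ nor a parent. Then $\mathcal M$ remains optimal, $y(H)$ remains feasible, and the tree still forces the same lower bounds. Hence $y(H\setminus\{e\})=y(H)$, which does not violate $e$. ∎

Algorithm 1 uses the sampling and reweighting method of Clarkson [18], applied to matching by Assadi [11]. Lemma 3.1 lets every agent sample its own row at a fixed cost. To pass from a bound on the total benefit to condition (1), each phase gives a bonus to the current assignment, in the spirit of relaxed complementary slackness [3], [20]. The bonus makes the next error a fraction of the current one.

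Assume $\beta_{ij}\in[0,1]$ and $0<\epsilon<1$. Choose an integer $K=O(\epsilon^{-1}\log(n/\epsilon))$ such that $J=\lfloor\log_2(nK)\rfloor+2$ satisfies $J+2\le\epsilon K$. Set $V=\lceil\log_2(3n^3J)\rceil$ and $S=4KV$.

---
**Algorithm 1** Equilibrium Auction for Agent $i$

1. Set $f_{ij}:=\lfloor K\beta_{ij}\rfloor$ for all $j$, and let $\alpha$ be the identity assignment.
2. **For** each of $J$ phases:
   - Add $1$ to $f_{i\alpha(i)}$, and set $q_{ij}:=1$ for all $j$.
   - **For** each of $S$ steps:
     - Draw $2S$ tasks independently, with probabilities proportional to $q_{ij}$. Bid $f_{ij}$ on these tasks and on $\alpha(i)$.
     - Let $H$ consist of all bids of this step. Compute $y(H)$ and a maximum weight matching in $H$.
     - Double $q_{ij}$ whenever $y(H)$ violates $(i,j)$.
   - Let $(\bar u,\bar p)$ be the average of the $S$ solutions $y(H)$.
   - Extend the heaviest of the $S$ matchings to an assignment, and make it the new $\alpha$.
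3. Output $\alpha$ and the prices $\bar p/K$ of the last phase.
---

*Proposition 3.2:* With probability at least $1-1/n$, Algorithm 1 outputs an $\epsilon$-equilibrium. It takes $O(\epsilon^{-1}\log^3(n/\epsilon))$ steps, and each agent places $O(\epsilon^{-2}\log^5(n/\epsilon))$ bids in total.

*Proof:* There are $JS$ steps, with at most $2S+1$ bids per agent in each. This gives the two counts.

We first bound the weights $q_{ij}$ by the exchange argument of [19]. Condition on the history before a step, and imagine one extra draw in row $i$. By Lemma 3.1, at most two of these $2S+1$ draws are violated by the solution computed without that draw. The draws are exchangeable, so the extra one is violated with probability at most $2/(2S+1)$. Thus $\sum_j q_{ij}$ grows in expectation by a factor of at most $1+1/S$.

At the end of a phase, the expected sum of all weights is therefore below $3n^2$. By Markov's inequality, with probability at least $1-3n^2J/2^V\ge1-1/n$, no entry is violated $V$ times in any phase. Assume this from now on. Since $f_{ij}\le K+J\le2K$, no violation exceeds $2K$. Hence in every phase
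$$\bar u_i+\bar p_j\ \ge\ f_{ij}-2KV/S\ =\ f_{ij}-\tfrac12\qquad\text{for all }i,j. \tag{4}$$
The entries of the assignment $\alpha$ that starts the phase always belong to $H$. For them, (4) holds without the term $\frac12$.

Suppose that, before the bonus is added, $\alpha$ is within $g$ of optimal for $f$. Let $\alpha^\star$ be optimal after the bonus. Each agent on which $\alpha^\star$ differs from $\alpha$ forgoes one unit of bonus, so there are at most $g$ such agents. Summing (4) over $\alpha^\star$ gives
$$\sum_i f_{i\alpha^\star(i)}\ \le\ \sum_i\bar u_i+\sum_j\bar p_j+g/2.$$
By (3), the two sums on the right add up to the average weight of the $S$ matchings. Therefore the new assignment is within $g/2$ of optimal for the new $f$.

Initially $g\le nK$. After $J-1$ phases the gap is below $1$, and hence zero. The last bonus makes $\alpha$ the unique optimum, so the last phase returns $\alpha$ again. Every $y(H)$ in that phase is tight on $\alpha$, by complementary slackness, and so is $(\bar u,\bar p)$. Using $K\beta_{ij}-1\le f_{ij}\le K\beta_{ij}+J$ and (4), we obtain for all $i,j$
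$$K\beta_{i\alpha(i)}-\bar p_{\alpha(i)}\ \ge\ \bar u_i-J\ \ge\ K\beta_{ij}-\bar p_j-J-\tfrac32.$$
Dividing by $K$ gives (1). ∎

### B. Reaching the Exact Optimum

Let the benefits now be integers in $[0,W]$, with $W\ge1$, and write $\Lambda=\ln(5nW)$. To meet the lower bound of Section IV on a grid, an exact auction must use $\tilde O(n)$ bids and $\tilde O(\sqrt n)$ steps simultaneously. We follow the central path of a determinant barrier related to those of Vaidya [21] and of Lee and Sidford [22]. Each entry gets a private random threshold, below which it has no influence on the path.

The variable $z\in\mathbb R^{2n}$ holds one utility per agent and one price per task, both scaled by a parameter $\lambda>0$. Each constraint $e$ has a slack
$$s_e=a_e^\top z-\lambda\beta_e.$$
For an entry $e=(i,j)$, the vector $a_e$ has ones at agent $i$ and task $j$. There are also $2n$ public *sign constraints*, for which $a_e$ is a coordinate vector and $\beta_e=0$.

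Each constraint has a threshold $c_e$. Sign constraints have $c_e=3/2$. Put $N=\lceil\log_2n\rceil+1$ and $\gamma=1/N$. For each entry, its agent independently draws $r_e\in\{0,\dots,N\}$ with $\Pr[r_e\ge k]=2^{-k}$ for $0\le k\le N$. It then sets
$$c_e=3-\gamma r_e\in[2,3].$$
A bid now reports $r_e$ as well as $\beta_e$.

Fix a set $H$ of constraints containing the sign constraints. For positive slacks and weights $w\in\mathbb R^H_{\ge0}$, define
$$M(w,s)=\sum_{e\in H}\frac{w_e\,a_ea_e^\top}{s_e^2},\qquad 
\mathcal L(z,w)=\mathbf 1^\top z+\ln\det M(w,s)-\sum_{e\in H}\Big(c_ew_e+\frac{w_e^2}{2}\Big).$$
When $M$ is invertible, put
$$\ell_e=\frac{a_e^\top M^{-1}a_e}{s_e^2},\qquad \sigma_e=w_e\ell_e,\qquad x_e=\frac{2\sigma_e}{s_e}.$$
We call $\ell_e$ the *score* of $e$, and use the same formula for entries outside $H$. A *center* of $H$ is a pair $(z,w)$ as above, with $M$ invertible, such that
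$$\sum_{e\in H}x_ea_e=\mathbf 1,\qquad w_e=\max\{\ell_e-c_e,0\}\quad(e\in H). \tag{5}$$
These are the first-order conditions for minimizing $\mathcal L$ in $z$ and maximizing it in $w$.

The numbers $\sigma_e$ form the diagonal of an orthogonal projection of rank $2n$. So at a center,
$$\sum_e\sigma_e=2n,\qquad 0\le w_e\le\sigma_e\le1,\qquad \ell_e\le4. \tag{6}$$
Write $\Phi=\mathcal L(z,w)$ and $P=\sum_e x_e\beta_e$.

To compare two centers of the same set $H$, with parameters $(\lambda,c)$ and $(\lambda',c')$, mark the second with primes. Let $\rho_e=s'_e/s_e-1$, and let $\nu_k$ be the eigenvalues of $M(w',s')^{-1}M(w,s')$. Define
$$D=2\sum_e\sigma_e\,\omega(\rho_e)+\sum_k\omega(\nu_k-1)+\tfrac12\|w-w'\|^2,$$
where $\omega(t)=t-\ln(1+t)\ge t^2/(2+2|t|)$.

*Lemma 3.3:* Any two centers of $H$ satisfy
$$\Phi'\ \ge\ \Phi+(\lambda'-\lambda)P+\sum_e(c_e-c'_e)w_e+D. \tag{7}$$
For given $H$, $\lambda$ and $c$, a center exists, is unique, and depends continuously on $\lambda$.

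*Proof:* By the Cauchy–Binet formula, $\det M(w,s')/\det M(w,s)$ is the expectation of $\prod_{e\in I}(1+\rho_e)^{-2}$ over a random basis $I$ with $\Pr[e\in I]=\sigma_e$. By Jensen's inequality, its logarithm is at least $-2\sum_e\sigma_e\ln(1+\rho_e)$. The first condition in (5) gives
$$\mathbf 1^\top(z'-z)=2\sum_e\sigma_e\rho_e+(\lambda'-\lambda)P.$$
Together, these yield
$$\mathcal L'(z',w)\ \ge\ \Phi+(\lambda'-\lambda)P+\sum_e(c_e-c'_e)w_e+2\sum_e\sigma_e\omega(\rho_e).$$
Next, $\sum_k(\nu_k-1)=\sum_e(w_e-w'_e)\ell'_e$, so
$$\Phi'-\mathcal L'(z',w)=\sum_k\omega(\nu_k-1)+\tfrac12\|w-w'\|^2+\sum_e(w_e-w'_e)(c'_e+w'_e-\ell'_e).$$
The last sum is nonnegative by the second condition in (5). This proves (7).

For existence, consider $\max_w\mathcal L(z,w)$ on the set where all slacks are positive. Taking unit weights on the sign constraints shows that its sublevel sets confine $z$ to a compact part of the positive orthant. Replacing the sign constraint of agent $i$ by an entry $(i,j)$ then bounds the slack of that entry away from zero. So a minimizer $z$ exists. The maximizing $w$ is unique by strong concavity, and Danskin's theorem gives (5).

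For uniqueness, apply (7) in both directions with equal parameters. Then $D=0$, so $w=w'$, and $s_e=s'_e$ whenever $w_e>0$. The corresponding vectors $a_e$ span $\mathbb R^{2n}$, so $z=z'$.

Finally, the compactness bounds are locally uniform in $\lambda$, and (6) bounds $w$ and $M^{-1}$. Limits of centers are therefore centers, and uniqueness gives continuity. ∎

*Lemma 3.4:* There is an absolute constant $C$ such that, if $\lambda'=(1+\delta)\lambda$, then
$$|\ell'_e-\ell_e|\le C\sqrt{D+n\delta^2}\qquad\text{for all }e\in H.$$

*Proof:* Put $E=D+n\delta^2$. All scores lie in $[0,4]$, so we may assume that $E$ is below a small absolute constant.

With $v=z'-(1+\delta)z$, we have $\rho_e-\delta=a_e^\top v/s_e$. Let $\mu=\max_e|\rho_e|$. The Cauchy–Schwarz inequality and (6) give
$$(\rho_e-\delta)^2\le\ell_e\,v^\top M(w,s)v\le4\sum_{e'}\sigma_{e'}(\rho_{e'}-\delta)^2\le8(1+\mu)D+16n\delta^2.$$
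Hence $\mu^2=O((1+\mu)E)$, and so $\mu=O(\sqrt E)$. Similarly, $\omega(\nu_k-1)\le D$ gives $|\nu_k-1|=O(\sqrt E)$.

Thus $M(w,s)$, $M(w,s')$ and $M(w',s')$ agree within factors $1\pm O(\sqrt E)$ in the semidefinite order. The slacks agree within the same factors, and therefore so do the scores. ∎

---
**Algorithm 2** Exact Auction for Agent $i$

1. Set $\lambda:=1/W$, and let $H$ consist of the sign constraints.
2. **While** $\lambda<5n$, perform one step:
   - At the center of $H$, bid on every own entry $e\notin H$ with $\ell_e\ge c_e-\gamma$. Add all bids to $H$.
   - Follow the center of the enlarged $H$ as $\lambda$ grows. The *alarm time* of an entry $e\notin H$ is the first value at which $\ell_e=c_e$, or $\infty$ if there is none.
   - Agree with the other agents on an entry with the earliest alarm time. Advance $\lambda$ to that time or to $5n$, whichever is smaller.
3. Extend a maximum weight matching among the entries of $H$ to an assignment, and output it.
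---

Any agent can compute an alarm time from $H$, $\lambda$ and the triple $(e,\beta_e,r_e)$. The agreement therefore transmits such triples and no real numbers. Conditions (5) are semialgebraic, so the local computations are finite, although we do not bound their cost.

*Proposition 3.5:* Algorithm 2 always outputs an optimal assignment after $O(\sqrt n\,\Lambda^2)$ steps. The expected total number of bids is $O(n\Lambda^5)$.

*Proof:* Call the center of the set of all constraints, as a function of $\lambda$, the *true path*.

*The algorithm follows the true path.* The initial center has $z=2\cdot\mathbf 1$ and weight $1/2$ on each sign constraint. Every entry has positive slack and score $16/(4-\beta_e/W)^2<2$. Giving all entries weight zero therefore satisfies (5) for the full set of constraints.

Adding bids to $H$ does not change the current center. Afterwards, a score would tend to infinity before its slack could vanish. So, up to and including the earliest alarm time, all entries outside $H$ have positive slack and $\ell_e\le c_e$. The center of $H$, extended by zero weights, thus stays on the true path.

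*Optimality.* Let $A^\star$ be the optimal total benefit. By (5), the values $x_e$ on entries form a fractional matching supported in $H$, of value $P\le A^\star$. Also $z/\lambda$ is feasible for the dual program on all entries, so
$$\lambda A^\star\ \le\ \mathbf 1^\top z\ =\ \sum_ex_es_e+\lambda P\ =\ 4n+\lambda P. \tag{8}$$
At $\lambda=5n$ this gives $P>A^\star-1$. The bipartite matching polytope is integral, so $H$ contains a matching of weight $A^\star$.

*A monotone quantity.* On the true path, put $R=\Phi-\lambda P$. For $\lambda'<\lambda$, let $G=\Phi'-\Phi-(\lambda'-\lambda)P$. Applying (7) in both directions gives $D\le G\le(\lambda-\lambda')(P-P')$. Since $R'-R=G+\lambda'(P-P')$, it follows that
$$D\ \le\ (1-\lambda'/\lambda)(R'-R). \tag{9}$$
In particular, $R$ is nonincreasing. Its initial value is $2n(2-\ln8-7/8)<0$.

To bound $R$ below, compare the maximizing $w$ with unit weights on the sign constraints. This gives $\Phi\ge\mathbf 1^\top z-2\sum_k\ln z_k-4n$. By (8) and concavity of the logarithm,
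$$R\ \ge\ -2\sum_k\ln z_k\ \ge\ -4n\ln\Big(2+\frac{\lambda P}{2n}\Big)\ \ge\ -4n\Lambda.$$
So $R$ falls by at most $4n\Lambda$ on $[1/W,5n]$, for every choice of thresholds.

*Number of steps.* Suppose step $k$ advances from $\lambda_k$ to $\lambda_{k+1}$ and lowers $R$ by $R_k$. Put $\delta_k=1-\lambda_k/\lambda_{k+1}$. Then $\sum_k\delta_k\le\Lambda$ and $\sum_kR_k\le4n\Lambda$. In each step except the last, some score rises by more than $\gamma$. Lemma 3.4 and (9) give
$$\gamma/C\ \le\ \sqrt{\delta_kR_k}+\sqrt n\,\delta_k.$$
By Cauchy–Schwarz, the right sides sum to at most $3\sqrt n\,\Lambda$. There are thus $O(\sqrt n\,\Lambda/\gamma)=O(\sqrt n\,\Lambda^2)$ steps.

*Few entries ever have substantial weight.* Let $\theta=\gamma/(8C^2+2)$, and call an entry *heavy* if $w_e\ge\theta$ somewhere on the true path in $[1/W,5n]$. By (9),
$$\|w(\lambda)-w(\lambda')\|^2\le2|R(\lambda)-R(\lambda')|. \tag{10}$$
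Split $[1/W,5n]$ into $O(n\Lambda/\theta^2)$ intervals on each of which $R$ varies by at most $\theta^2/8$. Choose a point in each interval, starting with $1/W$, and number the points in increasing order. By (10), a heavy entry has weight at least $\theta/2$ at one of these points. All entries have weight zero at the first point.

We now use the dyadic argument of Rademacher and Menshov. The weight at any chosen point is a sum of increments over $O(\Lambda)$ dyadic blocks of indices. Its square is therefore at most $O(\Lambda)$ times the sum of the squared increments of that entry over all dyadic blocks. For each of the $O(\Lambda)$ block lengths, (10) bounds the squared increments, summed over all entries and blocks, by $8n\Lambda$. Hence there are $O(n\Lambda^3/\theta^2)=O(n\Lambda^5)$ heavy entries, for every choice of thresholds.

*Number of bids.* Suppose that $e$ receives a bid at some $\lambda$, and that $r_e\le N-2$. Increase $r_e$ by two, leave all other draws unchanged, and compare the two true paths at this $\lambda$. Now $c'_e=c_e-2\gamma$, and (7) in both directions gives $D\le2\gamma w'_e$. Since $\ell_e\ge c_e-\gamma$, Lemma 3.4 yields
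$$w'_e\ \ge\ \ell'_e-c'_e\ \ge\ \gamma-C\sqrt{2\gamma w'_e}.$$
This forces $w'_e\ge\theta$, so $e$ is heavy for the modified draws. The modification is injective and reduces the probability of an outcome by a factor of at most four. Consequently,
$$\Pr[e\text{ receives a bid}]\ \le\ 4\Pr[e\text{ is heavy}]+\Pr[r_e\ge N-1].$$
The last term is at most $1/n$. Summing over the $n^2$ entries completes the proof. ∎

## IV. ALGORITHM PERFORMANCE & THE ROLE OF THE NETWORK TOPOLOGY

The transit time concerns one sender and one receiver. The next lemma shows that it also controls the delivery of bids from unknown senders to all agents. The proof adapts the random coding argument of [23].

*Lemma 4.1:* Suppose the agents hold at most $k$ bids in total, where $k\ge1$ is known to all. Suppose each bid has $L\ge\log_2n$ bits and includes its owner's name. Then a deterministic protocol delivers all bids to all agents in $O((L+\log k)\,\tau(k))$ rounds.

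*Proof:* Let $T=\tau(k)\le n+k$. In the time-expanded network, split every arc of capacity $B$ into $B$ unit arcs. The *view* of an agent consists of its own bids and everything it has received. Let each unit arc carry a symbol from an alphabet of size $Q$, obtained by applying an independent uniformly random function to the sender's view.

Fix two different sets of bids and a receiver $b$. Some agent $a$ has different initial views under the two sets. If $a=b$, the receiver distinguishes them. Otherwise there are $k$ paths from $(a,0)$ to $(b,T)$ that share no unit arc.

If the final views of $b$ agree, then each path contains a unit arc whose sender has different views but whose symbols agree. There are at most $T^k$ ways to select one unit arc from each path. Exposing the functions in time order shows that a given selection has this property with probability at most $Q^{-k}$.

There are at most $2^{(L+1)k}$ sets of bids. The probability that some receiver confuses some two sets is thus at most $n\,4^{(L+1)k}(T/Q)^k$, which is below one when $Q>nT4^{L+1}$. So some choice of functions lets every agent decode every set. The agents use the first such choice, which they can find from $\mathcal G$. Each round of symbols takes $\lceil\log_2Q\rceil=O(L+\log k)$ actual rounds. ∎

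The lower bounds use the following theorem of Razborov [24]. Two parties hold sets $X,Y\subseteq\{1,\dots,4k-1\}$ with $|X|=|Y|=k$ and $|X\cap Y|\le1$. Deciding whether the sets intersect, with error probability at most $1/3$, requires $\Omega(k)$ bits of communication, even with shared randomness.

We give one set to a single agent and spread the other over many distant agents, one bit each. The simulation along a moving cut follows [15]–[17].

*Proposition 4.2:* Let $0\le\epsilon<1/4$. Suppose an algorithm runs for $T$ rounds on $\mathcal G$, after which each agent outputs a task. Suppose that, for all benefits in $\{0,\frac12,1\}$, the outputs form an assignment satisfying (1) for some prices, with probability at least $2/3$. Then $T=\Omega(\tau(n))$.

*Proof:* We may assume that $n$ is large. Write $\tau=\tau(n)$.

*The cut.* For some agents $a,b$, the network expanded over $\tau-1$ rounds has a cut of capacity below $n$ between $(a,0)$ and $(b,\tau-1)$. Let $h(v)$ be the first time at which a copy of $v$ lies on the source side, or $\tau$ if none does. No infinite arc is cut, so $h(a)=0$, $h(b)=\tau$, and
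$$B\sum_{\text{links }\{u,v\}}\max\{|h(u)-h(v)|-1,\,0\}<n. \tag{11}$$
Replacing $h$ by $\tau-h$ and exchanging $a$ with $b$ preserves (11). We may therefore assume that at least $n/2$ agents have $h\ge\tau/2$. Choose a set $U$ of $4k-1$ such agents, with $k=\Omega(n)$.

*The benefits.* Give tasks the same names as agents. For $X,Y\subseteq U$, set
$$\beta_{aj}=\tfrac12\ \ (j\in X),\qquad \beta_{jj}=1\ \ (j\in U\setminus Y), \tag{12}$$
and let all other benefits be zero. We claim that if $X\cap Y=\{j\}$, then every $\epsilon$-equilibrium has $\alpha(a)=j$.

Suppose instead that $\alpha(a)=j'\ne j$. The holder of task $j$ then has benefit zero. If $j'\notin X$, a swap between $a$ and that holder gains at least $\frac12>2\epsilon$. If $j'\in X$, then $j'\notin Y$, and agent $j'$ currently has benefit zero. Give task $j$ to agent $a$ and task $j'$ to agent $j'$. If the former holder of $j$ is a third agent, give it the task released by agent $j'$. This trade gains at least $1>3\epsilon$. Both cases contradict (1), which proves the claim.

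*The simulation.* Alice knows $X$, and hence the inputs of all agents outside $U$. Bob knows $Y$, and hence the inputs of all agents other than $a$. Once Alice knows the output of $a$, another $O(\log n)$ bits decide whether $X$ and $Y$ intersect. In particular $T\ge1$, which settles the case $\tau<8$.

Otherwise let $\kappa=\lfloor\tau/8\rfloor$, and assume $T\le\kappa$, since there is nothing else to prove. Choose integers $x\in[3\kappa,4\kappa-1]$ and $y\in[1,\kappa]$. After round $t$, Alice maintains the states of the agents with $h\le x-t$, and Bob those with $h\ge y+t$. Both can do so at $t=0$.

In round $t$, Alice lacks only the messages sent to her agents by agents with $h\ge x-t+2$. Since $x-y\ge2T$, Bob can compute these messages, and he sends them to her. She supplies his missing messages in the same way. At the end she knows the output of $a$, because $x\ge T$.

A link with $h(u)<h(v)$ requires a message from Bob in round $t$ only if $h(u)\le x-t\le h(v)-2$. For each $t$, this holds for at most $h(v)-h(u)-1$ values of $x$. By (11), some choice of $x$ makes Bob send at most $Tn/\kappa$ bits in all. Likewise, some choice of $y$ makes Alice send at most $Tn/\kappa$ bits. Thus $2Tn/\kappa+O(\log n)=\Omega(n)$, and $T=\Omega(\tau)$. ∎

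We can now state the main result.

*Theorem 4.3:* Let $\mathcal G$ be any fixed connected network known to the agents, let $B\ge1$, and let $0<\epsilon<1/4$. For benefits in $[0,1]$, the number of rounds needed to compute an $\epsilon$-equilibrium with probability at least $2/3$ is
$$\Omega\big(\tau(n)\big)\qquad\text{and}\qquad O\big(\epsilon^{-2}\log^6(n/\epsilon)\;\tau(n)\big).$$
The upper bound gives all agents the assignment and the prices. The lower bound holds even if each agent outputs only its own task.

*Proof:* The lower bound is Proposition 4.2. For the upper bound, two agents can simply exchange their rounded benefits, so let $n\ge3$ and run Algorithm 1. Each of its $JS$ steps has at most $n(2S+1)$ bids of $O(\log(n/\epsilon))$ bits. By Lemma 4.1 and subadditivity of $\tau$, a step takes $O(S\log(n/\epsilon)\,\tau(n))$ rounds. Since $JS^2=O(\epsilon^{-2}\log^5(n/\epsilon))$, Proposition 3.2 completes the proof. ∎

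*Theorem 4.4:* On any fixed connected network known to the agents, with integer benefits in $[0,W]$, an optimal assignment can be computed without error in an expected number of rounds that is
$$O\big(\Lambda^6\sqrt n\;\tau(\lceil\sqrt n\,\rceil)\big)\ \le\ \tilde O\big(\Delta\sqrt n+n/B\big).$$
If $W\ge2$, every such algorithm needs $\Omega(\tau(n))$ expected rounds.

*Proof:* Run Algorithm 2. In each step, the agents count the bids and agree on the earliest alarm along a breadth-first spanning tree, in $O(\Lambda\Delta)$ rounds. By Lemma 4.1, a step with $k$ bids then takes
$$O\big(\Lambda(1+k/\sqrt n)\,\tau(\lceil\sqrt n\,\rceil)\big)$$
rounds in all. Sum over the steps using Proposition 3.5, and apply (2).

For the lower bound, double the benefits in Proposition 4.2 and stop the algorithm after three times its expected running time. ∎

One might hope to avoid the lower bound by asking only for a total benefit within $n\epsilon$ of optimal, so that a few agents can be ignored. On sparse networks, this does not help.

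*Proposition 4.5:* Let $\mathcal G$ have maximum degree $d$, and let $\epsilon\le1/100$. For benefits in $[0,1]$, computing an assignment within $n\epsilon$ of optimal, with probability at least $2/3$, requires $\Omega(n/(dB))$ rounds.

*Proof:* Let $n$ be large and $k=\lfloor n/5\rfloor$. Fix a set $U$ of $4k-1$ agents, and call $k$ other agents *testers*. Draw a uniformly random $k$-element set $Y\subseteq U$. Independently for each tester $a$, draw a uniformly random $k$-element set $X_a\subseteq U$ that meets $Y$ in exactly one point $j_a$. Define benefits as in (12), with one row for each tester.

Let $Z$ be the number of distinct points $j_a$, so that $\mathbb E Z\ge(1-1/e)k$. The optimum is at least $3k-1+Z/2$. An assignment in which $Z'$ testers receive their own points has value at most $3k-1+Z'/2$. A successful run therefore has $Z'\ge Z-2n\epsilon$, and
$$\mathbb E Z'\ \ge\ (1-1/e)k-k/3-2n\epsilon\ \ge\ k/6.$$
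So some tester $a$ outputs $j_a$ with probability at least $1/6$.

Given sets $X$ and $Y$, Alice and Bob apply a shared random permutation of $U$. Alice simulates $a$ with $X_a=X$. Bob draws the other testers' sets and simulates all remaining agents. A run of $T$ rounds costs at most $2dBT$ bits. If the sets intersect, the benefits have the distribution above, and Alice finds the common point with probability at least $1/6$. A constant number of repetitions, each followed by a check of the answer, decides whether the sets intersect. Hence $dBT+\log n=\Omega(n)$. ∎

*Corollary 4.6:* Suppose that $\mathcal G$ has bounded degree and diameter $O(\sqrt n)$, that $B=O(\log n)$, and that the benefits are integers in $[0,W]$ with $2\le W\le n^{O(1)}$. Then the randomized complexity of optimal assignment on $\mathcal G$ is $\tilde\Theta(n)$ rounds. The same holds for finding an assignment within $nW/100$ of optimal.

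*Proof:* The upper bound is Theorem 4.4. For the lower bound, use the instances of Proposition 4.5 with benefit $W$ in place of both $\frac12$ and $1$. The optimum is then at least $W(3k-1+Z)$, and the computed value is at most $W(3k-1+Z')$. A successful run has $Z'\ge Z-n/100$, and the rest of that proof applies unchanged. ∎

Theorem 4.3 covers the topologies compared experimentally in [1]. Take fixed $\epsilon<1/4$ and $B=O(\log n)$.

- On the line, an almost equilibrium takes $\tilde\Theta(n)$ rounds.
- On the complete graph it takes polylogarithmically many rounds, because two-hop relays give $\tau(n)=O(1)$. The same holds with high probability on a random graph of edge density one half.
- On the star it takes $\tilde\Theta(n)$ rounds, although the diameter is two.

The star and the dense random graph have the same diameter, yet their complexities differ by a factor of almost $n$.

*Remark 4.7 (Dynamic Networks):* Both auctions also run on unknown, time-varying networks. Let $\Delta$ now be a known bound on the flooding time; $n-1$ suffices if the network is connected in every round. Suppose that a message holds $b\ge1$ bids. Each agent forwards the $b$ lexicographically first bids it has seen, among those not delivered in an earlier batch. After $\Delta$ rounds all agents hold the same batch, and an empty batch ends the step. The earliest alarm is found in the same way.

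Algorithm 1 then takes $\tilde O(\Delta(\epsilon^{-1}+\epsilon^{-2}n/b))$ rounds, and Algorithm 2 takes $\tilde O(\Delta(\sqrt n+n/b))$ expected rounds. We do not claim that these dynamic bounds are tight.

## V. CONCLUSIONS

In this paper, we studied the number of rounds that a network with limited link capacity needs to solve the assignment problem. For a fixed, known topology and fixed accuracy $\epsilon<1/4$, we showed that reaching an almost equilibrium takes as long as shipping $n$ bits between the worst pair of agents, up to polylogarithmic factors. For polynomially bounded integer benefits and logarithmic-size messages, we obtained the same conclusion for the exact optimum on bounded-degree networks of diameter $O(\sqrt n)$.

For the exact problem on other networks, our bounds can differ. On the line with short messages, they are $\Omega(n)$ and $\tilde O(n^{3/2})$. Our results also count communication only. Algorithm 1 needs polynomial local computation, but we have not shown this for Algorithm 2 or for the codes of Lemma 4.1.
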